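# Existence and Computation for Maximal Supervisors under Partial Observation: The Exact Class of μ-Calculus Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial observation, a control problem need not have a supremal solution. One then asks for a maximal solution, which no other solution strictly exceeds. Maximal solutions are known to exist for safety and nonblocking, but they can fail to exist for other requirements. This paper finds the exact boundary for finite nondeterministic plants, deterministic supervisors and μ-calculus requirements on state labels. A requirement has a maximal solution on every plant on which it is solvable if and only if it is equivalent to an *inductive* requirement, in which least fixed points occur only inside closed subformulas without the box modality. This condition is decidable. For a requirement given in inductive form, an exponential-time algorithm computes a finite-state maximal solution whenever a solution exists, and decides whether it is supremal. For every requirement with no inductive equivalent, a fixed combination with deadlock freedom makes the existence problem 2EXPTIME-complete and can force doubly exponential memory.

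## I. INTRODUCTION

Simulation and bisimulation specify the branching behavior of a discrete event system (DES), and their enforcement by supervisory control has been studied for two decades [1]. When a specification cannot be enforced exactly, one wants to enforce as much of it as possible. Under partial observation this is difficult, because observability is not preserved by union [2].

One remedy is to strengthen observability until a supremal solution exists, as with normality [2] and relative observability [3]. Sun, Lin and Liu took this route for nondeterministic automata [4]. They compute a supremal subautomaton by lattice iteration, using strong observability and a calculability assumption. A second remedy is to allow nondeterministic supervisors, as in similarity control [5], [6].

A third remedy keeps the usual supervisors and asks for a maximal solution. Yin and Lafortune proved that a finite-state maximal solution can be computed whenever the problem is solvable, for language safety with nonblocking [7] and with an additional lower bound [8]. Pinchinat and Riedweg gave a general logical procedure that computes a maximally permissive controller when one exists [9]. To our knowledge, it has not been determined which requirements guarantee existence, or whether that guarantee always comes with an algorithm as efficient as ordinary synthesis.

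This paper answers both questions for the modal μ-calculus, which includes CTL* and expresses simulation and bisimilarity with respect to a finite automaton.

1. Over all finite nondeterministic plants, maximal solutions are guaranteed exactly for the requirements equivalent to inductive ones (Theorem 1).
2. For a solvable inductive requirement, a maximal solution is computed in exponential time, and the existence of a supremal one is decided (Theorem 2).
3. For any other requirement, combined with deadlock freedom, the existence of a maximal solution is 2EXPTIME-complete (Theorem 3).

In particular, we obtain a maximal achievable sub-specification of a nondeterministic automaton, with or without nonblocking, and without calculability or strong observability. Unlike [4], we use the usual closed loop, in which the supervisor only disables events, and we do not restrict solutions to subautomata.

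Theorem 1 is an analogue of the Chang–Łoś–Suszko theorem on unions of chains [10]. Its proof uses the existential weakening of automata from the Łoś–Tarski theorem of D'Agostino and Hollenberg [11]. Grouping pending obligations by age, as in Section IV, goes back to the constructions in [12]. The counter encoding in Section V follows the pattern of lower bounds for quantified temporal logics [13].

Section II fixes the notation. Section III characterizes existence, Section IV gives the algorithm, and Section V treats the remaining requirements. Section VI contains an example, and Section VII concludes.

## II. PRELIMINARY

### A. Discrete Event System

A *plant* is a finite automaton $G=(X,\Sigma,x_0,\alpha,\lambda)$, where $\alpha:X\times\Sigma\to2^X$ is the transition function and $\lambda(x)$ is the set of propositions true at $x$. Marking is one such proposition. The events are partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$ and as $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$. The projection $P$ erases unobservable events. We assume $\Sigma_o\ne\emptyset$, adding an unused event if necessary.

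**Definition 1.** A *supervisor* is a map $f:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq f(w)$ for all $w$. The *closed loop* $f/G$ has states $X\times\Sigma_o^*$, initial state $(x_0,\epsilon)$, the labels of $G$, and transitions
$$(x,w)\xrightarrow{\sigma}(x',wP(\sigma))\qquad\text{for }\sigma\in f(w),\ x'\in\alpha(x,\sigma).$$
A supervisor is *finite-state* if a finite Moore machine generates it.

Write $f_w(v)=f(wv)$, and write $f\le h$ if $f(w)\subseteq h(w)$ for all $w$.

Given $B\subseteq X$, put $B_\epsilon=B$. Let $\bar B_w$ be the set reachable from $B_w$ by unobservable events of $f(w)$. For $a\in\Sigma_o$, put $B_{wa}=\alpha(\bar B_w,a)$ if $a\in f(w)$, and $B_{wa}=\emptyset$ otherwise. We call $f$ *reduced from $B$* if every controllable event of every $f(w)$ is active at some state of $\bar B_w$. For $B=\{x_0\}$ we simply say *reduced*.

Removing controllable events that cannot occur makes a supervisor reduced without changing its reachable closed loop. If $f$ is reduced, then
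$$L(f/G)\subseteq L(h/G)\iff f\le h. \tag{1}$$
Indeed, each controllable $\sigma\in f(w)$ occurs in a string $s\sigma\in L(f/G)$ with $P(s)=w$. When $f\le h$, the identity is a simulation. Thus the simulation preorder $\prec$ and language inclusion agree on closed loops of the same plant.

### B. Requirements

A *structure* is a directed graph with an initial state and a set of propositions at each state. A closed loop becomes a structure by forgetting event names. We use μ-calculus formulas in graph form, so that subformulas may be shared.

**Definition 2.** A *requirement* $\varphi$ is a finite graph with node set $N$, an initial node $n_0$, and a nonnegative priority at each node. Each node is a literal with no successor, a $\wedge$- or $\vee$-node with any number of successors, or a $\Diamond$- or $\Box$-node with one successor.

The evaluation game is played on pairs of a state and a node. Verifier moves at $\vee$ and $\Diamond$, and Refuter moves at $\wedge$ and $\Box$. A modal move also follows an edge of the structure. At a literal, Verifier wins exactly when it is true. Elsewhere, a player who cannot move loses. Verifier wins an infinite play if the greatest priority seen infinitely often is even. The structure satisfies $\varphi$ if she wins from the initial pair.

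**Definition 3.** A supervisor $f$ is a *solution* if $f/G\models\varphi$. A solution is *maximal* if no solution has a strictly larger language. It is *supremal* if its language contains that of every solution.

**Definition 4.** A requirement is *inductive* if there is a set $N_\exists\subseteq N$ such that:

1. $N_\exists$ is closed under successors and contains no $\Box$-node;
2. every node outside $N_\exists$ has priority $0$.

We take $N_\exists$ to be the set of nodes from which no $\Box$-node is reachable. In formula notation, inductive requirements are built from arbitrary closed $\Box$-free formulas by $\wedge,\vee,\Diamond,\Box$ and greatest fixed points.

**Remark 1.** Nonblocking, $AG\,EF\,\mathit{marked}$, is inductive. So is the requirement that from every reachable state some run is accepted by a given Büchi automaton.

To refer to events, store the last event in the plant state and expose it by propositions $p_\sigma$. For a specification $R=(Q,\Sigma,q_0,\delta,Q_m)$, the condition $f/G\prec R$ then says that $Z_{q_0}$ holds in the greatest solution of
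$$Z_q=(\mathit{marked}\to[q\in Q_m])\ \wedge\ \Box\bigwedge_{\sigma}\Big(p_\sigma\to\bigvee_{q'\in\delta(q,\sigma)}Z_{q'}\Big).$$
This is inductive. So are $R\prec f/G$, bisimilarity with $R$, and all conjunctions and disjunctions of these examples.

### C. Automata and Games

Requirements are invariant under bisimulation and effectively closed under Boolean operations. Satisfiability is decidable, and every satisfiable requirement has a finite model [14]. In a finite parity game, each player has one positional strategy that wins from all of that player's winning positions. For a game of size $k$ with $d$ priorities, it can be computed in time $k^{O(d)}$ [15]. We also use two known results.

**Lemma 1 ([16]).** Every requirement can be effectively converted to an equivalent one of the following form. There are finitely many nodes $q$, including the initial node $q_0$, with priorities and equations
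$$q=\bigvee_{l}\ \bigvee_{U\in\delta(q,l)}\Big(l\wedge\bigwedge_{p\in U}\Diamond p\wedge\Box\bigvee_{p\in U}p\Big). \tag{2}$$
Here $l$ ranges over complete state labels, each $U$ is a set of such nodes, and auxiliary nodes have priority $0$.

**Lemma 2 ([17]).** Consider an alternating parity tree automaton whose copies may stay at the current node. Suppose that $k$ bounds its number of states, its number of directions, the length of each transition formula, and the logarithm of its alphabet size. An equivalent nondeterministic parity tree automaton with $\mathrm{poly}(k)$ priorities can be constructed in time $2^{\mathrm{poly}(k)}$.

## III. EXISTENCE OF MAXIMAL SUPERVISORS

In this section we show that inductive requirements are preserved by unions of chains. We then prove a converse for which plants with two events suffice.

### A. Chains and Counting Systems

**Definition 5.** A requirement $\varphi$ is *chain-closed* if the following holds for every finitely branching structure $M$. If $M_1,M_2,\ldots$ are models of $\varphi$ obtained from $M$ by deleting edges, and their edge sets increase to that of $M$, then $M\models\varphi$.

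**Proposition 1.** Inductive requirements are chain-closed. For a chain-closed requirement, the language of every solution is contained in that of a maximal solution.

*Proof.* Call a position persistent if Verifier wins it in infinitely many $M_i$. The initial position is persistent. At each state, $M_i$ eventually has the same finite successor set as $M$. Hence, in $M$, Verifier can keep the play in persistent positions.

If the play never enters $N_\exists$, she wins. If it enters $N_\exists$, she switches to a winning strategy from some $M_i$. This strategy also wins in $M$, since Refuter can no longer choose edges.

For the second statement, consider a nonempty chain of reduced solutions. There are countably many pairs $(w,\sigma)$, so its pointwise union is the union of an increasing sequence from the chain. The union is therefore a solution. It is reduced, because each controllable event it enables occurs under some member. Zorn's lemma and (1) finish the proof. ∎

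**Definition 6.** A *counting system* $H$ is a finite structure whose edges are labeled $c$ or $u$, with parallel edges allowed. Its *cut* $H[k]$ adds a budget to the state, initially $k$. A $u$-edge preserves the budget. A $c$-edge needs a positive budget and decreases it by one.

A requirement $\varphi$ is *count-closed* if, for every counting system $H$, we have $H\models\varphi$ whenever $H[k]\models\varphi$ for all $k\ge0$.

**Proposition 2.** If $\varphi$ is not count-closed, then some plant has a solution but no maximal solution.

*Proof.* Let $H$ violate $\varphi$ while all its cuts satisfy it. Then $H$ has paths with arbitrarily many $c$-edges, since otherwise it would be bisimilar to a cut.

Regard $H$ as a plant with $\Sigma_c=\Sigma_o=\{c\}$. Up to bisimilarity, its closed loops are $H$ and the cuts $H[k]$. The solutions give exactly the cuts, whose languages increase strictly with $k$. ∎

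### B. Inductive Normal Form

**Definition 7.** Put $\varphi$ in the form (2). The requirement $\varphi^+$ has initial node $q_0^\nu$ and equations
$$q^\exists=\bigvee_l\ \bigvee_{U\in\delta(q,l)}\Big(l\wedge\bigwedge_{p\in U}\Diamond p^\exists\Big),$$
$$q^\nu=q^\exists\wedge\bigvee_l\ \bigvee_{U\in\delta(q,l)}\Big(l\wedge\bigwedge_{p\in U}\Diamond p^\nu\wedge\Box\bigvee_{p\in U}p^\nu\Big).$$
The node $q^\exists$ has the priority of $q$. All other nodes have priority $0$.

The requirement $\varphi^+$ is inductive. Moreover, $q$ implies $q^\exists$, since only conjuncts were dropped. The sets of states satisfying the nodes $q$ thus form a post-fixed point of the equations for the $q^\nu$. Hence $\varphi$ implies $\varphi^+$.

**Proposition 3.** If $\varphi$ is count-closed, then $\varphi^+$ implies $\varphi$.

*Proof.* By the finite model property, it suffices to show that each finite model $M$ of $\varphi^+$ satisfies $\varphi$.

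*Step 1: a copy of $M$ and its witnesses.* Let $T$ have as states the pairs $t=(x,q)$ such that $q^\nu$ holds at $x$ in $M$. Such a pair has the label of $x$, and we write $q(t)=q$. The initial state $t_0$ pairs the initial state of $M$ with $q_0$.

For each $t$, choose a set $U(t)$ whose disjunct in the equation for $q^\nu$ holds. Put an edge from $t=(x,q)$ to each state $(x',p)$ with $x\to x'$ and $p\in U(t)$. The $\Box$-conjunct makes $T$ bisimilar to $M$. The $\Diamond$-conjuncts give
$$U(t)=\{q(t'):t\to t'\}. \tag{3}$$

Next let $K$ have as states the pairs $(t,p)$ such that $p^\exists$ holds at $t$, labeled as $t$ is. At $(t,p)$, a fixed positional winning strategy selects a set $U$ and, for each $p'\in U$, a successor $t'$. Put the corresponding edges $(t,p)\to(t',p')$ in $K$.

The state $(t,p)$ satisfies the original node $p$. Indeed, Verifier can choose $U$ and keep the node equal to the second component of the state, whichever conjunct Refuter picks. The resulting sequence of priorities is that of a winning play for $p^\exists$.

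Write $\pi(t,p)=t$ and $z_t=(t,q(t))$. The map $\pi$ preserves labels and edges, and $z_t$ is a state of $K$ satisfying $q(t)$.

*Step 2: structures that may replace a state of $T$.* A *context* is a finite tree with a label- and edge-preserving map to $T$ that sends the root to $t_0$. Some leaves are designated as holes. At every other node, the children must cover all successors of its image, possibly with repetitions.

Consider sets $\mathcal C$ of pairs $(t,F)$, where $F$ is a finite structure taken up to isomorphism. Call $\mathcal C$ *safe* if every context satisfies $\varphi$ whenever each hole, lying over some $t$, is replaced by an $F$ with $(t,F)\in\mathcal C$.

By (2) and (3), the set of pairs $(t,\ K\text{ started at }z_t)$ is safe. A context has finitely many holes, so Zorn's lemma extends this set to a maximal safe set $\mathcal C$. It is closed under bisimilarity and under the following two rules.

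- *Composition.* Suppose that $(t_i,F_i)\in\mathcal C$ for finitely many $i$, and that the $t_i$ list the successors of $t$, possibly with repetitions. Let $F$ consist of a root labeled as $t$ with the $F_i$ attached as children. Then $(t,F)\in\mathcal C$.
- *Limit.* If $H$ is a counting system and $(t,H[k])\in\mathcal C$ for all $k$, then $(t,H)\in\mathcal C$.

By maximality, it suffices to check that adding the new pair preserves safety. For composition, absorb the new root into the context. For the limit rule, take a filled context and label every edge outside the inserted copies of $H$ by $u$. The $k$-th cut of this counting system is bisimilar to the same context with $H[k]$ in place of $H$. All cuts therefore satisfy $\varphi$, and count-closure applies.

*Step 3: two nested limits.* Form a counting system $H$ on the states of $K$. Label the edges of $K$ by $u$. Add a $c$-edge $z\to z_{t'}$ for every state $z$ and every successor $t'$ of $\pi(z)$. Then the graph of $\pi$ is a bisimulation between $H$ and $T$.

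Let $H_z$ denote $H$ started at $z$. We claim that
$$(t,H_{z_t}[k])\in\mathcal C\quad\text{for all }t\text{ and }k. \tag{4}$$
For $k=0$, these are the pairs with which we started.

Assume (4) for $k$, and put $F_t=H_{z_t}[k]$. Build a counting system $J$ from $K$ and the structures $F_t$ by adding an edge from each state $z$ of $K$ to the initial state of $F_{t'}$, for every successor $t'$ of $\pi(z)$. This time label the edges of $K$ by $c$ and all other edges by $u$. As structures, $J_{z_t}$ and $H_{z_t}[k+1]$ are bisimilar.

The children of the root of $J_z[i]$ are the $F_{t'}$, which cover all successors of $\pi(z)$, together with the $J_{z'}[i-1]$ for $z\to z'$ in $K$ when $i>0$. Composition and induction on $i$ give $(\pi(z),J_z[i])\in\mathcal C$ for all $z$ and $i$. The limit rule gives $(\pi(z),J_z)\in\mathcal C$. This proves (4) for $k+1$.

Applying the limit rule to (4) gives $(t_0,H_{z_{t_0}})\in\mathcal C$. The context consisting of one hole shows that $H_{z_{t_0}}\models\varphi$. This structure is bisimilar to $M$. ∎

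**Theorem 1.** For a requirement $\varphi$, the following are equivalent, where plants range over all finite nondeterministic automata and all event partitions.

1. Every plant that has a solution has a maximal solution.
2. On every plant, the language of each solution is contained in that of a maximal solution.
3. $\varphi$ is chain-closed.
4. $\varphi$ is count-closed.
5. $\varphi$ is equivalent to an inductive requirement.

These conditions are decidable. When they hold, $\varphi$ is equivalent to $\varphi^+$.

*Proof.* Proposition 1 gives $5\Rightarrow3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Propositions 2 and 3 give $1\Rightarrow4\Rightarrow5$. The conditions hold exactly when $\varphi^+\wedge\neg\varphi$ is unsatisfiable. ∎

## IV. COMPUTATION OF MAXIMAL SUPERVISORS

Zorn's lemma gives no bound on memory. In this section we replace it by a finite optimization. Fix $G$ and an inductive $\varphi$. *Exponential* means $2^{\mathrm{poly}(|G|+|\varphi|)}$.

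The supervisor will keep a stack of finite-state witnesses for its pending existential obligations. These witnesses only require events to be enabled and existential formulas to hold. A more permissive competitor can therefore use the same stack, which makes the two comparable within one finite system.

### A. Record Automaton

Put $\Omega=X\times N$, $\Omega_\exists=X\times N_\exists$ and $m=|\Omega|$. Let $\tau(f)$ be the set of $(x,n)\in\Omega$ such that Verifier wins from $((x,\epsilon),n)$ in $f/G$. Since no $\Box$-node is reachable from $N_\exists$,
$$f\le h\quad\Longrightarrow\quad\tau(f)\cap\Omega_\exists\subseteq\tau(h). \tag{5}$$

**Definition 8.** If $f$ is reduced from $B$, the labeled tree $w\mapsto(B_w,f(w),\tau(f_w))$ on $\Sigma_o^*$ is called a *record*.

Every subtree of a record is a record.

**Proposition 4.** In exponential time one can construct a nondeterministic parity tree automaton $\mathcal A$, with polynomially many priorities, whose states $q$ carry triples $(B(q),\gamma(q),W(q))$ such that:

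1. each state accepts at least one tree, and accepts only records with its triple at the root;
2. every record is accepted from some state.

*Proof.* An alternating automaton with polynomially many states recognizes records. At every tree node it checks reducedness and checks, for each $x$ separately, membership in the children's $B$-components. For each $(x,n)$, it starts the evaluation game if the third component contains $(x,n)$, and the dual game otherwise. Boolean moves and unobservable events stay at the tree node. An observable event moves to the corresponding child.

Apply Lemma 2 and split states according to the label read. Delete states that occur in no accepting run. A tree accepted from a remaining state can be grafted into an accepting run. It is thus a subtree of a record, and hence a record. ∎

It follows that the triples on any transition $(q,(q_a)_{a\in\Sigma_o})$ form the first two levels of some record. Write $E(q)=W(q)\cap\Omega_\exists$. Call $q$ *initial* if $B(q)=\{x_0\}$ and $(x_0,n_0)\in W(q)$. The initial states accept exactly the records of reduced solutions.

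### B. Witness Stacks

A stack will be a sequence $s=(q_1,C_1)\cdots(q_j,C_j)$, where the $q_i$ are states of $\mathcal A$ and the $C_i\subseteq\Omega_\exists$ are nonempty and disjoint. For each $a\in\Sigma_o$, entry $i$ will have a next state $q_i^a$ and a set $\mathrm{post}_i(a)\subseteq\Omega_\exists$. Both depend only on $a$ and the first $i$ entries. Put
$$\mathrm{ob}(s)=\bigcup_iC_i,\qquad \mathrm{out}(s)=\bigcup_i\gamma(q_i),\qquad \mathrm{post}(s,a)=\bigcup_i\mathrm{post}_i(a).$$

Let $D_i=\mathrm{post}_i(a)\setminus\bigcup_{i'<i}\mathrm{post}_{i'}(a)$. Let $r\in\{0,\ldots,j\}$ be greatest such that $D_1,\ldots,D_r$ are all nonempty. Define
$$s\cdot a=(q_1^a,D_1)\cdots(q_r^a,D_r), \tag{6}$$
and extend this operation to strings.

A tree of triples $(B_w,\gamma_w,W_w)$ *meets* $s$ if
$$\mathrm{out}(s\cdot w)\subseteq\gamma_w\quad\text{and}\quad\mathrm{post}(s\cdot w,a)\subseteq W_{wa}\qquad\text{for all }w,a. \tag{7}$$
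A pair $(q,s)$ is *viable* if some tree accepted from $q$ meets $s$. We now define the stacks and their data by induction on height.

**Definition 9.** The empty sequence is the only stack of height $0$. Suppose that the stacks of height at most $j$ have been defined.

Their viability is decided by a parity game on pairs $(q,s)$, with the priorities of $\mathcal A$. The first player loses unless $\mathrm{out}(s)\subseteq\gamma(q)$. She chooses a transition with $\mathrm{post}(s,a)\subseteq W(q_a)$ for all $a$. Her opponent chooses $a$, and play continues at $(q_a,s\cdot a)$.

Fix a positional strategy that wins from all viable pairs. It makes these pairs into a Moore machine $S_j$ with output $\gamma(q)$. From $(q,s)$, the triples visited by $S_j$ form a record that is accepted from $q$ and meets $s$.

Also fix a positional strategy $\theta_j$ that wins from all of Verifier's winning positions $(x,(q,s),n)$ in the closed loop of $S_j$ and $G$. At a $\Diamond$-node, let it name the event as well as the successor.

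A *stack of height $j+1$* is a sequence $s\,(q,C)$ such that $s$ has height $j$, the pair $(q,s)$ is viable, and
$$\emptyset\ne C\subseteq E(q)\setminus\mathrm{ob}(s).$$
For its last entry, let $(q^a,s\cdot a)$ be the $a$-successor of $(q,s)$ in $S_j$. Consider the $\theta_j$-plays from positions $(x,(q,s),n)$ with $(x,n)\in C$ whose first observable event is $a$. Let $\mathrm{post}_{j+1}(a)$ consist of the pairs $(x',n')$ reached by that event.

Winning strategies stay in winning positions, so $\mathrm{post}_{j+1}(a)\subseteq E(q^a)$. Thus (6) is again a stack, and the induction is well defined.

**Definition 10.** A *configuration* is a viable pair $(q,s)$ with $\mathrm{ob}(s)=E(q)$. It is initial if $q$ is initial. A *move* from it is a family of configurations $(q_a,s_a)_{a\in\Sigma_o}$ such that:

1. $(q,(q_a)_a)$ is a transition of $\mathcal A$;
2. $\mathrm{post}(s,a)\subseteq W(q_a)$ for every $a$;
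3. each $s_a$ extends $s\cdot a$ by at most one entry.

**Proposition 5.** If $(q,s)$ is viable and $\mathrm{ob}(s)\subseteq E(q)$, then there is a configuration $(q,s')$ in which $s'$ extends $s$ by at most one entry. Moreover, every configuration has a move.

*Proof.* If $\mathrm{ob}(s)=E(q)$, take $s'=s$. Otherwise append $(q,E(q)\setminus\mathrm{ob}(s))$.

Let $j$ be the height of $s$, and consider the record generated by $S_j$ from $(q,s)$. It meets $s$. While the new entry survives in $s'\cdot w$, it follows the state of $S_j$. Its decision is then the record's decision, and its post sets contain only winning pairs. Once the entry is dropped, $s'\cdot w=s\cdot w$. Hence the record meets $s'$.

Given a configuration $(q,s)$, take the first transition of an accepting run on a tree that meets $s$. Each $(q_a,s\cdot a)$ is viable, and $\mathrm{ob}(s\cdot a)\subseteq\mathrm{post}(s,a)\subseteq E(q_a)$. Applying the first statement for each $a$ gives a move. ∎

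A *plan* assigns configurations $(q_w,s_w)$ to all $w\in\Sigma_o^*$, with an initial configuration at the root and a move at every node. Its supervisor is $f(w)=\gamma(q_w)$. The states $q_w$ are not required to satisfy the parity condition of $\mathcal A$.

**Proposition 6.** The supervisor $f$ of a plan is a reduced solution. For every $w$, we have $W(q_w)\subseteq\tau(f_w)$, and the plan's tree of triples rooted at $w$ meets $s_w$.

*Proof.* Reducedness and the recursion for $B_w$ involve only two consecutive levels. They hold because each transition of $\mathcal A$ begins a record.

We first show that every $(x,n)\in E(q_w)$ is winning. This pair belongs to a unique set $C_i$ of $s_w$. Call $i$ its index. Until the next observable event, Verifier follows $\theta_{i-1}$ at the machine state of entry $i$. Her moves are legal, because $\mathrm{out}(s_w)\subseteq f(w)$ by viability. Refuter moves only at $\wedge$-nodes, so he has no additional choices. If no observable event occurs, she wins.

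If $a$ occurs, the new pair lies in $D_{i'}$ for some $i'\le i$. It also lies in $E(q_{wa})$, so she repeats the procedure with its new index. Let $r$ be as in (6). There are two cases.

- If $i'\le r$, the new index is $i'$.
- If $i'>r$, then $i'\ge r+2$, since $D_{r+1}=\emptyset$. The pair belongs to the single added entry, and its new index is $r+1<i$.

The index therefore never increases. When it stays the same, the entry is retained and follows the transition of $S_{i-1}$. So every play ends in a suffix that follows one strategy $\theta_j$ from a winning position. Verifier wins this play.

Now start from any pair in $W(q_w)$. Since each transition begins a record, Verifier can keep the play in positions $((x,v),n)$ with $(x,n)\in W(q_v)$. If the play enters $N_\exists$, she uses the strategy above. Otherwise she is never stuck and only priority $0$ occurs. Thus $W(q_w)\subseteq\tau(f_w)$, and $f$ is a solution.

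Finally, (6) preserves the prefix order on stacks. By induction, $s_w\cdot v$ is a prefix of $s_{wv}$. The sets $\mathrm{out}$ and $\mathrm{post}$ only grow when a stack is extended. Hence (7) follows from viability and condition 2 of a move. ∎

### C. Maximal and Supremal Supervisors

Put $b=|\Sigma|+m$ and $\beta=1/(b+2)$. Give each state $q$ the weight $\mathrm{wt}(q)=|\gamma(q)|+|E(q)|\le b$. The *value* of a plan is
$$\sum_{w\in\Sigma_o^*}\big(\beta/|\Sigma_o|\big)^{|w|}\,\mathrm{wt}(q_w).$$

*Algorithm 1:* The input is a plant $G$ and an inductive requirement $\varphi$.

Step 1. Construct $\mathcal A$, the stacks, the configurations and their moves. If no configuration is initial, report that there is no solution.

Step 2. Solve the equations
$$V(q,s)=\mathrm{wt}(q)+\frac{\beta}{|\Sigma_o|}\max_{\text{moves}}\sum_aV(q_a,s_a).$$

Step 3. Choose an initial configuration with greatest $V$ and a maximizing move at each configuration. Output the resulting finite-state supervisor $f$.

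Step 4. Search the product of $\mathcal A$ and this machine for a string $w$ and a state $q$, reachable from an initial state along the directions $w$, with $\gamma(q)\not\subseteq f(w)$. If there is none, report that $f$ is supremal. Otherwise report that no supremal solution exists.

**Remark 2.** Stacks have height at most $m$, so there are at most $(1+|\mathcal A|2^m)^m$ of them. Configurations, moves and all the parity games have exponential size, and the games have polynomially many priorities.

Step 2 is the optimality equation of a finite discounted Markov decision process. Its unique solution is computed by linear programming. It bounds the value of every plan, and choosing maximizing moves attains the bound [18]. Thus Algorithm 1 runs in exponential time.

**Theorem 2.** Algorithm 1 is correct. Given a plant and an inductive requirement, in exponential time it decides solvability, computes a finite-state maximal solution if a solution exists, and decides whether a supremal solution exists.

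*Proof.* If a solution exists, the record of its reduction is accepted from an initial state. Proposition 5, applied to the empty stack, gives an initial configuration. Conversely, every initial configuration begins a plan, which gives a solution by Proposition 6.

Let $(q_w,s_w)$ be the plan chosen in Step 3. It has the greatest value among all plans. Suppose that its supervisor $f$ is not maximal. By (1), there is a reduced solution $h\ge f$ with $h\ne f$. Let $(q'_w)$ be an accepting run on the record of $h$. Proposition 6 and (5) give
$$\gamma(q_w)\subseteq\gamma(q'_w),\qquad E(q_w)\subseteq E(q'_w)\qquad\text{for all }w. \tag{8}$$
Condition (7) is preserved when these two components grow. By Proposition 6, the subtree at $w$ of the record of $h$ therefore meets $s_w$.

Call $w$ *strict* if an inclusion in (8) is proper. Call it *first* if it is strict and has no strict proper prefix. A first node exists because $h\ne f$. We construct another plan.

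- If no prefix of $w$, including $w$, is strict, use $(q'_w,s_w)$. This pair is viable, and $\mathrm{ob}(s_w)=E(q'_w)$, so it is a configuration.
- At a first node $w=va$, the pair $(q'_w,s_v\cdot a)$ is viable, and $\mathrm{ob}(s_v\cdot a)\subseteq\mathrm{post}(s_v,a)\subseteq E(q'_w)$. Extend it to a configuration by Proposition 5. If the root is first, extend the empty stack instead.
- Below a first node, choose arbitrary moves.

All three conditions of a move hold, so this is a plan. The two plans have equal weights outside the subtrees at first nodes.

At a first node $w$, remove the common factor $(\beta/|\Sigma_o|)^{|w|}$. The new subtree contributes at least $\mathrm{wt}(q_w)+1$. The old one contributes at most
$$\mathrm{wt}(q_w)+\frac{b\beta}{1-\beta}=\mathrm{wt}(q_w)+\frac{b}{b+1}.$$
The new plan has a greater value, which is a contradiction. Hence $f$ is maximal.

Since $f$ is maximal, a supremal solution exists exactly when every reduced solution $h$ satisfies $h\le f$. Every state of $\mathcal A$ accepts some tree, so every finite path through its transitions extends to an accepting run. Step 4 therefore tests exactly this condition. ∎

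**Remark 3.** For each fixed requirement satisfying Theorem 1, applying Algorithm 1 to $\varphi^+$ takes time exponential in the plant. The bound in both sizes is asserted only for requirements given in inductive form, since $\varphi^+$ may be much larger than $\varphi$.

## V. NON-INDUCTIVE REQUIREMENTS

In this section we show that any requirement outside the class raises the cost by an exponential once it is combined with deadlock freedom. For fresh propositions $\mathit{test}$ and $\mathit{busy}$, put
$$\varphi^\circ=\Box(\mathit{test}\to\varphi)\ \wedge\ AG(\mathit{busy}\to\Diamond\,\mathit{true}).$$
If $\varphi$ is inductive, so is $\varphi^\circ$.

**Theorem 3.** Fix a requirement $\varphi$ that is not equivalent to an inductive one. Deciding whether a given plant has a maximal solution for $\varphi^\circ$ is 2EXPTIME-complete. Moreover, there are plants of size polynomial in $n$ that have maximal solutions, but none with fewer than $2^{2^n}$ states.

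*Proof.* *Upper bound.* Proposition 4 does not use inductiveness, so it applies to $\varphi^\circ$. A nondeterministic automaton of exponential size can read a record and guess the record of a pointwise larger reduced solution, together with a path to a strict difference. Dualize this automaton and intersect it with the automaton for records of reduced solutions. Lemma 2 and an emptiness test give the upper bound.

*Computation trees.* Take an alternating exponential-space machine that halts on all branches and accepts a 2EXPTIME-complete language [19]. Assume that branching steps are binary and change only the state. For a given input, choose $\ell=2^k$, with $k$ polynomial, so that configurations fit in $\ell-1$ cells.

Write successive configurations over an alphabet $\Delta$, each preceded by $\#$. Let the letter $\mathit{acc}$ represent the accepting head. A *$\Delta$-tree* is a labeled binary tree in which nodes labeled $\mathit{acc}$ are leaves and all other nodes have two children.

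On a branch with letters $e_0e_1\cdots$ and directions $d_1d_2\cdots$, an *error* is either a deviation of $e_0\cdots e_\ell$ from the initial configuration enclosed by $\#$, or a position $i>\ell$ with
$$e_i\notin F(e_{i-\ell-1},e_{i-\ell},e_{i-\ell+1},d_i).$$
Here $F$ is the machine's local update rule. It allows both choices at an existential head, the choice $d_i$ at a universal head, and no letter at a rejecting head. Every error-free $\Delta$-tree is finite, and one exists exactly when the machine accepts.

Suppose that the positions in one residue class modulo $\ell$ are flagged. A nondeterministic automaton $\mathcal E$ of polynomial size can then search a branch for an error in either of two ways.

- It requires a flag at the root and compares the letters up to the next flag with the initial word.
- It stores the three letters around a flagged position and checks $F$ at the next flag.

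Each transition reads a letter and a flag. It either halts or, at a letter other than $\mathit{acc}$, chooses a direction and a next state. The automaton halts only at errors. Every tree with an error admits a halting run for a suitable residue class.

*The plant.* The directions $0,1$ are observable and uncontrollable. The event $u$ is unobservable and uncontrollable, and $c$ is observable and controllable. There is an unobservable controllable event $o$. There are also disjoint sets of unobservable controllable events, called *tracks*: one for $\Delta$, one for the transitions of $\mathcal E$, and $k$ binary tracks for a counter.

To *read* a track, a busy state offers all its letters. After a letter, any different letter of the track leads to a busy state $\mathit{fail}$ with no transitions, while $u$ continues the computation. A solution that reaches this gadget must enable exactly one letter of the track at the current observation.

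The initial state leads to three parts. Only the reading states and $\mathit{fail}$ are busy.

1. The *main part* is entered by $u$. It reads $\Delta$ and stops at $\mathit{acc}$. Otherwise it offers both directions and repeats. Thus each solution $f$ determines a $\Delta$-tree $t_f$.

2. The *audit part* is entered by $o$ and follows $\mathcal E$. It reads $\Delta$, the counter, and a transition of $\mathcal E$. The flag is set when the counter is zero. An inapplicable transition leads to $\mathit{fail}$, and a halting transition stops the audit. Otherwise the audit continues in the chosen direction. It also branches by $u$ into $k$ checks. Check $j$ rereads the counter, computes bit $j$ of its successor modulo $\ell$, follows the chosen direction, and goes to $\mathit{fail}$ if the bit there differs.

3. The *test part* is entered by $u$, and exactly its states satisfy $\mathit{test}$. By Theorem 1, there is a counting system $H$ that violates $\varphi$ although all its cuts satisfy $\varphi$. Use two copies of $H$. Start in the first, whose $c$-edges are relabeled $o$ and redirected into the second.

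The plant has polynomial size. If $o$ is initially disabled, the test part behaves as $H[0]$. Otherwise it behaves as $H[i+1]$ when the supervisor allows exactly $i$ occurrences of $c$, and as $H$ when it allows all.

*Maximal solutions.* There are three cases for a solution $f$.

If $o\in f(\epsilon)$, then $f$ allows only finitely many occurrences of $c$. Allowing exactly one more gives a solution with a strictly larger language, as in Proposition 2.

If $o\notin f(\epsilon)$ and $t_f$ has an error, keep its $\Delta$-letters, enable $o$, and disable $c$. Write a halting run of $\mathcal E$ and a suitable counter on the other tracks. This is again a solution with a strictly larger language.

If $o\notin f(\epsilon)$ and $t_f$ is error-free, let $h$ be a solution with $L(f/G)\subseteq L(h/G)$. The reading gadget forces $t_h=t_f$. An audit that avoids deadlock has a correct counter, and so it either finds an error or follows an infinite branch. Neither is possible. Hence $o\notin h(\epsilon)$, the two languages are equal, and $f$ is maximal.

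Every $\Delta$-tree arises from a solution that disables $o$. A maximal solution therefore exists exactly when the machine accepts.

For the memory bound, use a deterministic machine that accepts $1^n$ after at least $2^{2^n}$ steps in exponential space. The tree of a maximal solution is finite and has at least that depth. A supervisor state cannot repeat along one of its branches, since pumping would give an infinite branch. ∎

**Remark 4.** The reading gadget also embeds partial-observation safety games, which are EXPTIME-hard [20], into the requirement $AG(\mathit{busy}\to\Diamond\,\mathit{true})$. Thus solvability in Theorem 2 is EXPTIME-complete.

## VI. EXAMPLE

A workpiece is waiting ($x_0$), being polished ($x_1$), or delivered ($x_2$, the only marked state). The transitions are
$$x_0\xrightarrow{p}x_1,\qquad x_1\xrightarrow{t}x_0,\qquad x_0\xrightarrow{d}x_2,\qquad x_1\xrightarrow{d}x_2.$$
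Polishing $p$ and delivery $d$ are controllable and unobservable. The end $t$ of a polishing round is observable and uncontrollable. The specification $R$ omits delivery from $x_1$.

First require $f/G\prec R$ and nonblocking. This requirement is inductive. At each reachable observation, a solution enables exactly one of $p$ and $d$. Enabling both violates $R$, and enabling neither blocks. The reduced solutions polish for exactly $k$ rounds and then deliver, for $k\ge0$. Only the $k$-th generates $(pt)^kd$, so all are maximal and none is supremal.

Polishing forever is a limit of these solutions, but it is blocking. Thus it is not enough to choose, at each step, a decision that extends to a solution. The stack in Algorithm 1 rules out this limit by committing to a witness for delivery.

Now drop $R$ and require that every maximal run reach $x_2$. Every solution disables $p$ in some reachable round $k$. Enabling both events through round $k$, and only $d$ in the next round, gives a strictly larger solution. No maximal solution exists. By Theorem 1, inevitable delivery has no inductive equivalent.

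## VII. CONCLUSIONS

For finite nondeterministic plants and deterministic supervisors under partial observation, the μ-calculus requirements that guarantee a maximal solution are exactly those with an inductive equivalent. For requirements in inductive form, a maximal supervisor is computed in exponential time. Any requirement outside the class, combined with deadlock freedom, has a 2EXPTIME-complete existence problem.

The necessity proof uses nondeterministic plants and an unobservable event. We have not characterized the requirements that guarantee maximal solutions on narrower classes of plants.
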